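# Bootstrapping Auxiliary Variables Is Complete for Partially Linear Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study identification in structural equation models with latent confounding where each directed edge is linear with a known coefficient, linear with an unknown coefficient, or unrestricted. We extend the auxiliary-variable bootstrap of Chen, Pearl and Bareinboim to these models and prove that the extension is complete. For all values of the known coefficients and almost all values of the unknown ones, the procedure finds a coefficient or causal effect if and only if the data determine it whatever the unrestricted functions and error distributions may be. The data may include surrogate experiments. Success can be decided in deterministic polynomial time, and by counting disjoint paths when the known values are generic. The result has the hedge criterion, the z-identification criterion and the control function method with a linear first stage as special cases.

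## 1 Introduction

An investigator who draws a causal diagram usually knows more about some arrows than others. One effect may have been measured, a second may be believed linear, and nothing may be known about a third. The corresponding structural equation model (SEM) is

$$x_v=\sum_{p\in K(v)}\beta_{pv}x_p+\sum_{p\in L(v)}\lambda_{pv}x_p+f_v(x_{N(v)},U_v,\varepsilon_v),\tag{1}$$

where $K(v),L(v),N(v)$ partition the parents of $v$. The coefficients $\beta$ are known. The coefficients $\lambda$, the functions $f_v$ and the error distributions are not. The errors $U_v$ may be confounded.

Graphical identification theory has concentrated on two extremes of (1). When all edges are unrestricted, complete algorithms exist for observational data [Tian and Pearl, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2006] and for surrogate experiments [Bareinboim and Pearl, 2012; Lee et al., 2019; Kivva et al., 2022]. Later work adds qualitative knowledge, such as context-specific independence [Mokhtarian et al., 2022] or determinism [Chen and Darwiche, 2024]. These algorithms make no use of linearity.

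For models in which all edges are linear, Chen, Pearl and Bareinboim [2016] introduced *auxiliary variables*, formed by subtracting known direct effects. They proposed a bootstrap in which each identified coefficient supplies new auxiliary variables, and showed that it covers the half-trek criterion [Foygel et al., 2012]. Stronger sufficient conditions followed [Chen et al., 2017; Kumor et al., 2019; 2020; Ding and Zhang, 2026]. Complete algorithms for generic identification either require special graphs [Gupta and Bläser, 2024] or have exponential running-time bounds [Dörfler et al., 2024].

We give a bootstrap for every mixture of the three kinds of edges and prove that no method identifies more. To our knowledge, it is the first complete identification algorithm for this class. It is not obvious that a bootstrap can be complete, since it passes through the equations once and discards whatever linearity it cannot convert into coefficient values. We show that, outside a null set of coefficients, nothing is lost in this way.

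As in nonparametric identification, we require an answer that holds for *every* choice of functions and error distributions, subject to positivity and continuity. Only the coefficients $\lambda$ are taken to be generic. This differs from generic identification in Gaussian SEMs, where the error covariances are also generic and an instrument may owe its relevance to confounding alone. We do not settle that problem.

The closest antecedent of our basic step is the control function method, which adjusts for a first-stage residual [Blundell and Powell, 2003; Imbens and Newey, 2009]. We carry it out inside the c-factors of Tian and Pearl [2002]. One of our counterexamples adapts the Gaussian construction of Drton, Foygel and Sullivant [2011]. The other is a continuous analogue of the parity construction of Shpitser and Pearl [2006].

Section 2 fixes notation. Section 3 describes the procedure, Section 4 proves completeness, and Section 5 gives the graphical test and consequences for linear SEMs. Lemmas are proved in the Appendix.

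## 2 Preliminaries

The causal graph $G$ has nodes $V=\{1,\dots,n\}$, directed edges from earlier to later nodes, and bidirected edges. We write $N(S)=\bigcup_{v\in S}N(v)$, and likewise $L(S)$. A set is *connected* if the bidirected edges within it connect it. The *districts* of a set are its maximal connected subsets.

All variables are real. The values $\beta$ are fixed, and $\theta=(\lambda_{pv})$ collects the unknown coefficients. The auxiliary variable of $v$ is the linear form

$$a_v=x_v-\sum_{p\in K(v)}\beta_{pv}x_p-\sum_{p\in L(v)}\lambda_{pv}x_p .$$

**Definition 1 (Model).** A *model* is a system (1) with the following properties.

1. The $\varepsilon_v$ are independent of each other and of $U$. For disjoint $S,S'$ with no bidirected edge between them, $U_S$ and $U_{S'}$ are independent.
2. For fixed $x_{N(v)}$ and $u$, the variable $f_v(x_{N(v)},u,\varepsilon_v)$ has a density $p_v(\cdot\mid x_{N(v)},u)$, jointly measurable in all arguments.
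3. With $q_v(x,u)=p_v(a_v(x)\mid x_{N(v)},u)$, every *c-factor* $Q[S](x)=\mathbb E\prod_{v\in S}q_v(x,U_v)$ is finite, positive and continuous on $\mathbb R^V$.

The function $Q[S]$ is the density of $x_S$ under $do(x_{V\setminus S})$. Integrating out its last variables gives $Q[S_{\le v}]$, where $S_{\le v}=\{u\in S:u\le v\}$. For the districts $C$ of $S$, property 1 gives the identities of Tian and Pearl [2002]:

$$Q[S]=\prod_C Q[C],\qquad Q[C]=\prod_{v\in C}\frac{Q[S_{\le v}]}{Q[S_{<v}]}.\tag{2}$$

As in z-identification, we fix a set $Z$ on which experiments are possible. The *data* are the functions $Q[V\setminus Z']$ for all $Z'\subseteq Z$. Purely observational data correspond to $Z=\emptyset$.

**Definition 2 (Identifiability).** A quantity is *identifiable at $\theta$* if it takes the same value in any two models that have the same data and of which the first has coefficients $\theta$. The coefficients of the second are unrestricted.

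We write $\langle\cdot\rangle$ for the span of linear forms, $a_S$ for $(a_v)_{v\in S}$, and $\mathbf e_v$ for a unit vector. A form *involves* $x_v$ if its coefficient on $x_v$ is nonzero. Put

$$\mathcal N_v=\langle x_{N(v)}\rangle,\qquad \mathcal L_v=\langle x_{L(v)}\rangle,\qquad F_v=\langle a_v\rangle+\mathcal N_v .$$

The factor $q_v$ depends on $x$ only through $F_v$. The space $F_v$ depends on $\theta$, but $F_v+\mathcal L_v$ does not.

We often use the fact that finitely many nonzero linear functionals on a real vector space are simultaneously nonzero at some point. We refer to this as *taking a generic combination*.

## 3 Auxiliary Variables in Partially Linear Models

Consider the model

$$w=\alpha z+u_w,\qquad s=f(w,u_s),\qquad t=\gamma s+u_t,\qquad y=g(t,u_y),$$

with bidirected edges $w\leftrightarrow s$, $w\leftrightarrow t$, $w\leftrightarrow y$ and $t\leftrightarrow y$. The coefficients $\alpha,\gamma$ are unknown and nonzero. We want the effect of $t$ on $y$. The variable $z$ may be irrelevant to $t$, because $f$ may ignore $w$. The variable $s$ is not a valid instrument, whether or not we condition on $w$.

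However, $p(w\mid z)$ reveals $\alpha$. Moving $z$ with the other variables held fixed changes the auxiliary variable $w-\alpha z$ and no other argument of the four mechanisms. Hence

$$R(s,t,y\mid w):=|\alpha|\int p(w,s,t,y\mid z)\,dz=Q[\{s,t,y\}].$$

By (2), $R(t,y\mid s,w)=Q[\{t,y\}]$. Its $t$-marginal is a function of $t-\gamma s$, which reveals $\gamma$. Repeating the step with this second auxiliary variable gives

$$p(y\mid do(t))=|\gamma|\int R(t,y\mid s,w)\,ds .$$

In general the coefficients of an equation may be only partly recoverable, so we record our knowledge as a family of subspaces.

**Definition 3 (Specification).** A *specification* for $\theta$ is a family of subspaces $\Phi_v$ with $F_v\subseteq\Phi_v\subseteq F_v+\mathcal L_v$. A model *obeys* $\Phi$ if $\Phi$ is a specification for its coefficients.

A *relation* on $S$ is a tuple of forms $\xi_u\in\Phi_u$, $u\in S$, with sum zero. A node $u$ is *active* in the relation if $\xi_u$ involves $x_u$. It is *free in $S$* if it is active in no relation on $S$.

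**Lemma 1.** *If $u$ is free in $S$, there is a vector $d$, depending only on $\Phi$, $S$ and $u$, such that every model obeying $\Phi$ satisfies*

$$Q[S\setminus u](x)=\int_{\mathbb R} Q[S](x+\tau d)\,d\tau .$$

**Definition 4 (Hedge and hull).** Let $C$ be connected. A *hedge* for $C$ is a connected set $S$ with $C\subseteq S\subseteq C\cup(V\setminus Z)$ such that no node of $S\setminus C$ is free in $S$. We allow $S=C$.

The *hull* $H_\Phi(C)$ is obtained from $S=C\cup(V\setminus Z)$ by repeating two operations until neither changes $S$: replace $S$ by its district containing $C$, and delete one node of $S\setminus C$ that is free in $S$.

**Lemma 2.** *The hull is the largest hedge for $C$. Its last node lies in $C$, and it can only grow when the spaces $\Phi_v$ grow. In models obeying $\Phi$, the function $Q[H_\Phi(C)]$ can be computed from $\Phi$ and the data.*

By taking a generic combination, every hedge $S$ for $C$ carries a single relation in which all of $S\setminus C$ is active.

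Now fix disjoint sets $T,Y$ and the *effect* $P(x_Y\mid do(x_T))$, regarded as a function of $x_T$. Let $k_v=x_v-\sum_{p\in K(v)}\beta_{pv}x_p$. The forms $(k_{V\setminus T},x_T)$ are a basis. Let $A\subseteq V\setminus T$ be the smallest set such that

$$x_p\in\langle k_A,x_T\rangle\quad\text{for all }p\in Y\cup L(A)\cup N(A).$$

It is found by repeatedly adding the nodes that occur in the expansions of these $x_p$. Unless known effects vanish or cancel, $A$ consists of $Y$ and its ancestors in the graph with $T$ removed.

**Lemma 3.** *For every $\theta$ we have $\langle a_A,x_T\rangle=\langle k_A,x_T\rangle$, and this space contains $F_v+\mathcal L_v$ for all $v\in A$. Under $do(x_T)$, the function $Q[A]$, written in either set of coordinates, is the density of $a_A$ or of $k_A$, respectively. In particular, $Q[A]$ determines the effect without reference to $\theta$.*

**Definition 5 (Bootstrap).** Start with $\Phi_u=F_u+\mathcal L_u$ for all $u$. For $v=1,\dots,n$ do the following.

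1. Compute $S_v=H_\Phi(\{v\})$ and $Q[S_v]$. Normalize $Q[S_v]$ to a density in $x_v$, and let $m_v(x)$ be its median.
2. Put $\Gamma_v=\mathcal N_v+\sum_{u\in S_v\setminus v}\Phi_u$ and $E_v=\mathcal L_v\cap\Gamma_v$. With $d$ ranging over a basis of the vectors annihilated by $\Gamma_v$, solve for the $\lambda_{pv}$ in
$$m_v(d)-m_v(0)=\sum_{p\in K(v)}\beta_{pv}d_p+\sum_{p\in L(v)}\lambda_{pv}d_p .\tag{3}$$
3. Form the auxiliary variable $\hat a_v$ from any solution, and replace $\Phi_v$ by $\langle\hat a_v\rangle+\mathcal N_v+E_v$.

Call the final specification $F^+$. The bootstrap *finds* $\lambda_{pv}$ if all solutions of (3) agree on it. It *finds* the effect if $H_{F^+}(C)=C$ for every district $C$ of $A$, in which case it computes the effect by Lemma 2, (2) and Lemma 3.

**Theorem 1 (Soundness).** *In every model, the solutions of (3) correspond exactly to the forms in $a_v+E_v$, and $F_v^+=F_v+E_v$. Whatever the bootstrap finds is identifiable at $\theta$.*

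*The objects $S_v,E_v,F_v^+$ depend on the model only through $\theta$. They are the same at every $\tilde\theta$ with $\tilde a_v\in a_v+E_v$ for all $v$.*

*Proof.* Suppose that the model obeys $\Phi$ at the start of step $v$. The last node of $S_v$ is $v$, so the forms in $\Gamma_v$ involve only earlier variables.

Let $\Gamma_v$ annihilate $d$, and put $d'=d-a_v(d)\mathbf e_v$. Every $F_u$ with $u\in S_v$ annihilates $d'$, so translation by $d'$ preserves $Q[S_v]$. The median is unique by positivity, and therefore $m_v(d)-m_v(0)=d'_v$. This is (3) for the true coefficients.

Another form in $a_v+\mathcal L_v$ solves (3) exactly when its difference from $a_v$ lies in $\Gamma_v$, that is, in $E_v$. So the new $\Phi_v$ is $F_v+E_v$, and the model still obeys $\Phi$.

The output is thus a function of the data and is correct in every model, which gives identifiability. The remaining claims follow by induction on $v$: the spaces $F_u^+$ with $u<v$ determine $S_v$ and $E_v$, and $F_v^+$ depends on $a_v$ only modulo $E_v$. ∎

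We call a vector $\tilde\theta$ as in Theorem 1 *equivalent* to $\theta$.

## 4 Completeness of the Bootstrap

We first state a criterion that mentions neither the data nor the intermediate results of the bootstrap. For $S,P\subseteq V$, let

$$r(S,P)=\max_\theta\ \dim\langle a_S,x_P\rangle .$$

Call $\theta$ *regular* if it attains all these maxima. The other values of $\theta$ lie in a proper algebraic subset, which has measure zero. No condition is placed on $\beta$.

**Definition 6 (Rank hull).** For connected $C$ and $J\subseteq V$, define $H(C,J)$ by the pruning process of Definition 4, where $u\in S\setminus C$ is now deleted if

$$r(S\setminus u,\ N(S)\cup J)<r(S,\ N(S)\cup J).\tag{4}$$

Write $H_v=H(\{v\},L(v))$.

We use only $H(C,\emptyset)$ and $H_v$. At a regular $\theta$, (4) says that $a_u\notin\langle a_{S\setminus u},x_{N(S)\cup J}\rangle$. Thus $H(C,\emptyset)=H_F(C)$ is the hull we would obtain if told all the coefficients. Similarly, $H_v$ is the hull of $\{v\}$ for the specification $F$ with $F_v$ enlarged to $F_v+\mathcal L_v$. This corresponds to being told the coefficients of every equation except that of $v$.

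The next lemma compares these idealized hulls with the ones the bootstrap computes.

**Lemma 4.** *Let $\theta$ be regular.*

*(a) For every $v$, $S_v=H_v$ and $E_v=\mathcal L_v\cap\langle a_{H_v},x_{N(H_v)}\rangle$.*

*(b) If $C$ is connected and $H_v\subseteq C$ for all $v\in C$, then $H_{F^+}(C)=H(C,\emptyset)$.*

*(c) There are forms $\zeta_v\in F_v$, $v\in A$, such that $\zeta_v$ involves $x_v$ and $\sum_{v\in A}\zeta_v\in\langle x_T,x_Y\rangle$.*

We need two kinds of counterexample. The first changes coefficients.

**Lemma 5.** *Let $S$ be connected, with last node $v$ and $(S\setminus v)\cap Z=\emptyset$. For each $u\in V$, let $\ell_u\in F_u$ involve $x_u$. Suppose that*

$$\eta:=\sum_{u\in S\setminus v}\ell_u\in\mathcal N_v+\mathcal L_v .$$

*Then there are two linear models $M,M'$ with centered Gaussian errors and the same data. The equations of $M$ set each $\ell_u(x)$ equal to an error, so $M$ has coefficients $\theta$. The equations of $M'$ have the same form, with $\ell_v+\eta$ in place of $\ell_v$.*

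The second keeps the coefficients and changes the functions and errors.

**Lemma 6.** *Let $\theta$ be regular. If $H(C,\emptyset)\ne C$ for some district $C$ of $A$, then two models with coefficients $\theta$ have the same data and different effects.*

**Theorem 2 (Completeness).** *Fix any graph, any partition of its directed edges into the three kinds, any known values $\beta$ and any $Z$. Let $\theta$ be regular.*

*(a) The coefficient $\lambda_{pv}$ is identifiable at $\theta$ if and only if the bootstrap finds it. This happens exactly when, for $S=H_v$,*

$$r\big(S,\ N(S)\cup L(v)\big)>r\big(S,\ N(S)\cup(L(v)\setminus p)\big).\tag{5}$$

*(b) The effect $P(x_Y\mid do(x_T))$ is identifiable at $\theta$ if and only if the bootstrap finds it. This happens exactly when*

- *(i) $H_v\cap T=\emptyset$ for every $v\in A$, and*
- *(ii) $H(C,\emptyset)=C$ for every district $C$ of $A$.*

*Proof.* By Theorem 1, it suffices to show that the conditions imply success and that their failure implies non-identifiability. Relations on $H_v$ refer to the specification $F$ with $F_v$ enlarged to $F_v+\mathcal L_v$. Since $v$ is the last node of $H_v$, such a relation has $\xi_v\in\mathcal N_v+\mathcal L_v$.

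*(a)* By Lemma 4(a), condition (5) holds exactly when no form in $E_v$ involves $x_p$. In that case the bootstrap finds $\lambda_{pv}$.

Otherwise, the formula for $E_v$ gives a relation on $H_v$ in which $\xi_v$ involves $x_p$; here we use $p\notin N(v)$. Taking a generic combination, we may assume that all of $H_v\setminus v$ is active as well. Apply Lemma 5 with $\ell_u=\xi_u$ on $H_v\setminus v$ and $\ell_u=a_u$ elsewhere. Since $\eta=-\xi_v$ involves $x_p$, the two models disagree on $\lambda_{pv}$.

*(b), sufficiency.* Assume (i) and (ii). We claim that $H_v\subseteq A$ for $v\in A$. If not, let $u$ be the last node of $H_v\setminus A$, and take a relation on $H_v$ in which $u$ is active. By (i), $u\notin T$.

Expand the relation in the basis $(k_{V\setminus T},x_T)$. The form $k_u$ occurs in $\xi_u$. It does not occur in $\xi_t$ for $t\in A$, by Lemma 3. Nor does it occur in the remaining $\xi_t$, since these have $t<u$. So the sum is nonzero, a contradiction.

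Since $H_v$ is connected, it lies in the district of $A$ containing $v$. Lemma 4(b) and (ii) now give $H_{F^+}(C)=C$ for every district $C$ of $A$.

*(b), necessity.* If (ii) fails, apply Lemma 6. Suppose that (i) fails, with $v\in A$ and $t\in H_v\cap T$. Take a relation $\xi$ on $H_v$ with all of $H_v\setminus v$ active, and take $\zeta$ from Lemma 4(c). Apply Lemma 5 with

$$\ell_u=\begin{cases}\xi_u,&u\in H_v\setminus v,\\ \zeta_u,&u\in A,\ u\ge v,\\ a_u,&\text{otherwise.}\end{cases}$$

These forms are triangular, so there is a vector $\mu$ with $\ell_t(\mu)=1$ and $\ell_u(\mu)=0$ for $u\ne t$. It is the mean of $M$ under $do(x_T=\mu_T)$, and $\eta(\mu)=1$.

Let $\mu'$ be the mean of $M'$ under the same intervention. The vectors $\mu,\mu'$ agree on $T$ and on all nodes before $v$. Hence $\zeta_u(\mu')=\zeta_u(\mu)$ for $u\in A$ with $u<v$. For $u\in A$ with $u>v$, both values are zero. Finally, $\zeta_v(\mu)=0$, whereas $\zeta_v(\mu')=-\eta(\mu')=-1$.

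So the form $\sum_{u\in A}\zeta_u\in\langle x_T,x_Y\rangle$ distinguishes $\mu$ from $\mu'$. It follows that $\mu_Y\ne\mu'_Y$. ∎

Neither condition in (b) implies the other. A linear edge $t\to y$ with unknown coefficient, together with $t\leftrightarrow y$, violates only (i). An unrestricted edge $t\to y_1$, together with $t\leftrightarrow y_2\leftrightarrow y_1$ and $Y=\{y_1,y_2\}$, violates only (ii). The latter effect becomes identifiable once $t\to y_1$ is declared linear.

## 5 Further Applications

Theorem 2 can be applied before any data are collected. Let $\rho(I,P)$ be the largest number of vertex-disjoint directed paths from $I$ to $P$ that use only linear edges, known or unknown. Paths of length zero count.

**Corollary 1.** *For rational $\beta$, the conditions of Theorem 2 can be decided in deterministic polynomial time. For almost all $\beta$,*

$$r(S,P)=|S|+\rho(V\setminus S,P),$$

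*so the conditions are graphical and can be checked by maximum flow.*

*Proof.* There are at most $2n$ hulls to compute, and each needs $O(n^2)$ values of $r$. Each value is the rank of a matrix whose entries are rational numbers or, up to sign, distinct indeterminates. Such ranks are computable in deterministic polynomial time [Geelen, 1999]. The set $A$ is found by Gaussian elimination.

For the formula, write $x_p=\sum_u\pi_{up}a_u$, where $\pi_{up}$ sums the products of coefficients along linear directed paths from $u$ to $p$. Then

$$\dim\langle a_S,x_P\rangle=|S|+\operatorname{rank}\pi_{V\setminus S,\,P}.$$

In an acyclic graph with generic edge weights, the rank of $\pi_{I,P}$ equals the largest number of vertex-disjoint paths from $I$ to $P$ [Lindström, 1973; Sullivant et al., 2010]. For generic $\beta$, the set $A$ is the ancestral set described in Section 3. ∎

In graphical terms, (4) deletes $u$ when adding it to the sources $V\setminus S$ does not increase the flow into $N(S)\cup J$. The nodes outside $S$ then act as an instrumental set: they can offset every linear influence of $u$ on those variables.

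If there are no linear edges, the rule deletes exactly the nodes with no child in $S$. Condition (ii) is then the usual hedge criterion, or its z-identification version when $Z\neq\emptyset$, and it implies (i).

If there are no unrestricted edges, condition (ii) always holds and the proof uses only the Gaussian models of Lemma 5. Theorem 2 is then also exact within linear Gaussian SEMs, for almost all unknown coefficients and every permitted error covariance.

The same tools characterize identification at *every* parameter value of a linear SEM.

**Corollary 2.** *Consider a linear Gaussian SEM with some known coefficients and experiments on all subsets of $Z$. Declare its remaining edges unrestricted. The data determine all coefficients of the linear SEM at every parameter value if and only if $H(\{v\},\emptyset)=\{v\}$ for all $v$.*

*Proof.* Here $L(v)=\emptyset$ for all $v$, so regularity is automatic. If all these hulls are trivial, Lemma 2 identifies each $Q[\{v\}]$, whose mean reveals the coefficients into $v$.

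Otherwise take a relation $\xi$ on a nontrivial hull $S$ of $\{v\}$, with all of $S\setminus v$ active. Apply Lemma 5 with $\ell_u=\xi_u$ on $S\setminus v$ and $\ell_u=a_u$ elsewhere. The $\ell_u$ are linearly independent, so $\eta\ne0$ and the two linear models have different coefficients. ∎

With no known coefficients and no experiments, this is the criterion of Drton, Foygel and Sullivant [2011].

## 6 Conclusion

Combined with c-factors, the auxiliary-variable bootstrap is complete for identification and z-identification in partially linear models. At almost every value of the unknown coefficients, it recovers every identifiable coefficient and every identifiable effect, and its success can be predicted in polynomial time.

At non-regular coefficients we have proved only soundness. Conditional effects, arbitrary collections of experiments, and variables with discrete or bounded support remain to be treated.

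## Appendix

### Proof of Lemma 1

Let $W$ be the space of forms in $\Phi_u$ that do not involve $x_u$. Choose $a\in\Phi_u$ with coefficient 1 on $x_u$. Freeness means that

$$a\notin W+\sum_{t\in S\setminus u}\Phi_t .$$

Choose $d$ annihilated by this sum, with $a(d)=1$. Translation along $d$ preserves $q_t$ for $t\in S\setminus u$. Also, $\Phi_u$ annihilates $d-\mathbf e_u$, so $q_u(x+\tau d,U_u)=q_u(x+\tau\mathbf e_u,U_u)$. This integrates to 1 over $\tau$. Tonelli's theorem gives the identity at every $x$. ∎

### Proof of Lemma 2

A relation extends by zeros to any larger set. So a node that is not free in a hedge is not free in any superset. Every hedge therefore survives both operations. The terminal set is itself a hedge, and hence is the largest one.

The last node $u$ of any set is free, because only $\xi_u$ can involve $x_u$. So the last node of a hedge lies in $C$. Enlarging $\Phi$ preserves relations and hence hedges.

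The initial c-factor is among the data, with $Z'=Z\setminus C$. It is updated by (2) and Lemma 1. ∎

### Proof of Lemma 3

For $v\in A$, the space $\langle k_A,x_T\rangle$ contains $\langle k_v\rangle+\mathcal N_v+\mathcal L_v=F_v+\mathcal L_v$, by the definition of $A$. The difference $a_v-k_v$ lies in this space and involves only earlier variables. Thus $(a_A,x_T)$ and $(k_A,x_T)$ are related by a triangular substitution with unit diagonal.

Write the interventional density $Q[V\setminus T]$ in the coordinates $(k_{V\setminus T},x_T)$. The Jacobian is 1. Integrate out the coordinates $k_u$ with $u\notin A\cup T$, from last to first. When $k_u$ is reached, every other remaining factor belongs to a node of $A$ or to an earlier node, and so does not depend on $k_u$. The factor $q_u$ integrates to 1. What remains is $Q[A]$.

Finally, $x_Y$ is a known linear function of $(k_A,x_T)$. ∎

### Proof of Lemma 4

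The idea is to absorb the unidentified part of a relation into the coefficients, and then carry the relation back to $\theta$ by a rank argument.

**Step 1: transfer.** Suppose that some $\tilde\theta$ and $u\in S$ satisfy

$$\langle\tilde a_S,x_P\rangle=\langle a_S,x_P\rangle\quad\text{and}\quad\tilde a_u\in\langle\tilde a_{S\setminus u},x_P\rangle .$$

Since $\theta$ is regular,

$$\dim\langle a_{S\setminus u},x_P\rangle\ge\dim\langle\tilde a_{S\setminus u},x_P\rangle=\dim\langle a_S,x_P\rangle .$$

Hence $a_u\in\langle a_{S\setminus u},x_P\rangle$.

**Step 2: closed sets.** We first show that $S_v=H_{F^+}(\{v\})$. The specification at the start of step $v$ contains $F^+$, which gives $\supseteq$. In a relation on $S_v$ for that specification, $\xi_v=w+\delta$ with $w\in\mathcal N_v$ and $\delta\in\mathcal L_v$. The relation puts $\delta$ in $\Gamma_v$, hence in $E_v$. So it is also an $F^+$-relation, which gives $\subseteq$.

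Call $S$ *closed* if $S_u\subseteq S$ for all $u\in S$. Every hull $S=H_{F^+}(C)$ is closed, because $S\cup S_u$ is again a hedge for $C$ when $u\in S$.

For closed $S$ we have

$$\sum_{u\in S}F_u^+=\langle a_S,x_{N(S)}\rangle .\tag{6}$$

Indeed, $E_u\subseteq\mathcal N_u+\sum_{t\in S_u\setminus u}F_t^+$, so induction on $u\in S$ puts each $E_u$ in the right side. The other inclusion is immediate.

By Theorem 1, passing to an equivalent $\tilde\theta$ changes neither the closed sets nor the left side of (6). Consequently, if $S$ is closed, $P\supseteq N(S)$ and $\tilde\theta$ is equivalent to $\theta$, the first hypothesis of Step 1 holds.

**Step 3: part (a).** Monotonicity gives $H_v\subseteq S_v$. Put $S=S_v$, and choose an $F^+$-relation on $S$ with all of $S\setminus v$ active. For $u\in S\setminus v$, write

$$\xi_u\in c_u\tilde a_u+\mathcal N_u,\qquad c_u\ne0,\quad\tilde a_u\in a_u+E_u .\tag{7}$$

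Put $\tilde a_u=a_u$ for all other nodes. This defines a vector $\tilde\theta$ equivalent to $\theta$.

With $P=N(S)\cup L(v)$, the relation shows that $\tilde a_u\in\langle\tilde a_{S\setminus u},x_P\rangle$ for all $u\in S\setminus v$. By Steps 1 and 2, the same holds at $\theta$. So $S$ is a hedge for the specification defining $H_v$, and $S=H_v$.

The set $S\setminus v$ is also closed, so (6) gives $\Gamma_v=\langle a_{S\setminus v},x_{N(S)}\rangle$. Adding $a_v$ to this span does not change its intersection with $\mathcal L_v$, since only $a_v$ involves $x_v$. This proves the formula for $E_v$.

**Step 4: part (b).** Put $S=H_{F^+}(C)$, which contains $H_F(C)$ by monotonicity. Choose an $F^+$-relation on $S$ with all of $S\setminus C$ active. Define $\tilde a_u$ by (7) on $S\setminus C$, and put $\tilde a_u=a_u$ elsewhere.

By (a), $C$ is closed, so (6) gives $\sum_{u\in C}\xi_u\in\langle a_C,x_{N(C)}\rangle$. Hence $\tilde a_u\in\langle\tilde a_{S\setminus u},x_{N(S)}\rangle$ for all $u\in S\setminus C$. Steps 1 and 2 transfer this to $\theta$. Thus $S$ is an $F$-hedge for $C$, and $S=H_F(C)$.

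**Step 5: part (c).** Consider tuples $\zeta_u\in F_u+\mathcal L_u$, $u\in A$, with sum in $\langle x_T,x_Y\rangle$. By the construction of $A$, each $v\in A$ has $c_v\neq0$ in an expansion

$$x_p=\sum_{u\in A}c_uk_u+\chi,\qquad \chi\in\langle x_T\rangle,$$

for some $p\in Y\cup L(A)\cup N(A)$. Take $\zeta_u=c_uk_u$. If $p\notin Y$, subtract $x_p$ from one $\zeta_t$ with $p\in L(t)\cup N(t)$. This gives a tuple in which $\zeta_v$ involves $x_v$. A generic combination has this property for all $v\in A$.

For that combination, write $\zeta_u\in c_u\tilde a_u+\mathcal N_u$ with $c_u\neq0$ and $\tilde a_u\in a_u+\mathcal L_u$. Put $P=N(A)\cup T\cup Y$. By Lemma 3, $\langle a_A,x_P\rangle=\langle k_A,x_T\rangle$ at every coefficient vector, so Step 1 applies. It gives $a_v\in\langle a_{A\setminus v},x_P\rangle$ for all $v\in A$.

Each of these memberships yields a tuple of forms $\zeta_u\in F_u$, with sum in $\langle x_T,x_Y\rangle$, in which $\zeta_v$ involves $x_v$. A generic combination completes the proof. ∎

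### Proof of Lemma 5

Take the Laplacian of the bidirected graph on $S$, and delete the row and column of $v$. Since $S$ is connected, the resulting matrix $\Omega$ is positive definite. Its row sum at $u$ is 1 if $u\leftrightarrow v$, and 0 otherwise.

Let $(\nu_u)_{u\in S\setminus v}$ be centered Gaussian with covariance $\Omega$. Let all other $\nu_u$ be independent standard normal variables. Define $M$ by the equations $\ell_u(x)=\nu_u$. Define $M'$ by replacing the equation of $v$ with

$$(\ell_v+\eta)(x)=\nu_v+\sum_{u\in S\setminus v}\nu_u .$$

Both systems have the form (1), with the prescribed $\beta$. By the row sums, both error covariance matrices vanish at pairs not joined by a bidirected edge. Both are positive definite. Subtracting a small multiple of the identity splits the errors into $U$ and independent noise $\varepsilon$, so Definition 1 holds.

Consider an experiment on $Z'\subseteq Z$. If $v\in Z'$, the two intervened systems coincide. Otherwise $Z'\cap S=\emptyset$, and the new equation of $v$ is the sum of the old one and the equations of $S\setminus v$, all of which remain in force. The systems again have the same solution. ∎

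### Proof of Lemma 6

Put $S^1=C$ and $S^2=H(C,\emptyset)$. Since $S^2$ is connected and strictly contains a district of $A$, we have $S^2\not\subseteq A$. We build two models that produce the same oscillation in the data, one through $S^1$ and one through $S^2$.

**Frequencies.** Take $\zeta$ from Lemma 4(c), and write $\sum_{v\in A}\zeta_v=\omega+\chi$ with $\omega\in\langle x_Y\rangle$ and $\chi\in\langle x_T\rangle$. Take an $F$-relation $\psi$ on $S^2$ with all of $S^2\setminus C$ active. Define

$$\xi_v^1=\zeta_v\quad(v\in S^1),\qquad \xi_v^2=\mathbf 1[v\in C]\,\zeta_v+\tau\psi_v\quad(v\in S^2).$$

Both families sum to $\xi:=\sum_{v\in C}\zeta_v$. For all but finitely many $\tau$, each of the following forms involves $x_v$:

- $\zeta_v$, for $v\in A$;
- $\xi_v^j$, for $v\in S^j$ and $j=1,2$;
- $\xi_v^2\pm\zeta_v$, for $v\in S^2\cap(A\setminus C)$.

Fix such a $\tau$. Choose $b>0$ smaller than the absolute values of all these coefficients on $x_v$.

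The Fejér density $\phi_b(s)=(1-\cos bs)/(\pi bs^2)$ has Fourier transform $\max(0,1-|k|/b)$. Put $\phi=(\phi_b+\phi_{b/\sqrt2})/2$. The two summands have no common zero, so $\phi$ is positive, bounded and continuous. Its Fourier transform $\hat\phi$ is nonnegative and vanishes outside $[-b,b]$.

**The models.** For $j=1,2$, choose a bidirected spanning tree of $S^j$. Put an independent uniform angle on each tree edge. Let $U_v$ be the sum of the angles on edges from $v$ to later nodes, minus the sum on edges to earlier nodes. Outside $S^j$, let $U_v=0$. These errors satisfy property 1 of Definition 1.

Choose $\kappa>0$ small enough that the positive numbers $c_j$ defined by $2(c_j/2)^{|S^j|}=\kappa$ are less than 1. In model $M^j$, set

$$q_v=\phi(a_v)\,g_v\,h_v^j,$$

where

$$g_v=\begin{cases}1+\tfrac12\cos\zeta_v,&v\in A\setminus C,\\1,&\text{otherwise,}\end{cases}
\qquad
h_v^j=\begin{cases}1+c_j\cos(\xi_v^j+U_v),&v\in S^j,\\1,&\text{otherwise.}\end{cases}$$

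The product $g_vh_v^j$ equals 1 plus cosines whose frequencies in $x_v$ exceed $b$ in absolute value. So $q_v$ integrates to 1 over $x_v$. It is positive, bounded and continuous, and depends on $x$ only through $a_v$ and $x_{N(v)}$. Taking $f_v$ to be its quantile function in $a_v$, with $\varepsilon_v$ uniform, gives a model with coefficients $\theta$.

**The c-factors.** For $R\subseteq V$, expand $\prod_{v\in R}h_v^j$ into exponentials

$$\exp\Big(i\sum_{v\in S^j}\sigma_v(\xi_v^j+U_v)\Big),\qquad\sigma_v\in\{-1,0,1\},\quad \sigma_v=0\text{ for }v\notin R .$$

Averaging over the angle on a tree edge $\{u,v\}$ removes every term with $\sigma_u\ne\sigma_v$. Only constant sign patterns survive. Therefore

$$Q^j[R]=\big(1+\kappa\,\mathbf 1[S^j\subseteq R]\cos\xi\big)\prod_{v\in R}\phi(a_v)g_v .$$

Since $S^2\setminus S^1$ avoids $Z$, a set $R=V\setminus Z'$ with $Z'\subseteq Z$ contains $S^1$ exactly when it contains $S^2$. The two models thus have the same data.

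**The effects.** We have $S^1\subseteq A$ and $S^2\not\subseteq A$. Set $x_T=0$ and use the coordinates $s=a_A$. By Lemma 3,

$$\mathbb E^1[\cos\omega\mid do(x_T=0)]-\mathbb E^2[\cos\omega\mid do(x_T=0)]
=\kappa\int\cos\omega\,\cos\xi\prod_{v\in A}\phi(s_v)g_v\;ds .$$

The function $\cos\omega\,\cos\xi\prod_v g_v$ is a combination of exponentials $e^{i\sum_v n_vs_v}$ with real frequencies $n_v$ and nonnegative coefficients. Each exponential contributes $\prod_v\hat\phi(n_v)\ge0$.

One term with a positive coefficient has phase $\xi+\sum_{v\in A\setminus C}\zeta_v-\omega=\chi$, which vanishes at $x_T=0$. Its contribution is strictly positive. Since $\omega$ is a function of $x_Y$, the two effects differ. ∎
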